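# Perfect transmission over two zero-capacity channels, one with a spin-chain output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Matthews asked whether two channels with no quantum capacity can together transmit quantum information with no error at all. We show that they can, if one of them may output an infinite chain of finite-dimensional sites. One use of an explicit finite-dimensional antidegradable channel and one use of a Horodecki (PPT) channel with finite-dimensional input transmit a qubit with fidelity exactly one. With probability one the receiver reads only finitely many sites. Truncating the chain gives finite-dimensional Horodecki channels which make the error arbitrarily small, still with a single use of the same antidegradable channel. The error falls as an inverse power of their output dimension, and we prove that it cannot fall faster than inverse-linearly. We also show that no product of finite-dimensional zero-capacity channels with real Choi matrices transmits a qubit perfectly, whatever the reason that their capacities vanish.

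## I. Introduction

Smith and Yard [1] discovered that two channels with no quantum capacity can have positive capacity when used together. One of their channels is antidegradable, so that it is useless by no-cloning. The other is a Horodecki channel, whose Choi matrix has positive partial transpose (PPT). This *superactivation* has since been found for other pairs [2], including pairs drawn from the new classes of zero-capacity channels of Zhu and Wang [3] and of Wu [4].

In these constructions the error is made small by using both channels many times, or by enlarging both. With limited resources much less is known. Parentin, Bergh, Datta and Wilde [5] recently showed that 17 uses of the Smith–Yard pair send a qubit with fidelity just above $3/4$. There is also a superactivation of zero-error capacities [6, 7], but there the individual channels are only shown to lack *zero-error* capacity.

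Leung and Matthews [8] raised the possibility of a much stronger effect. They found a non-signalling, PPT-preserving code which sends a qubit perfectly over two uses of the three-dimensional Werner–Holevo channel, which is antidegradable. They asked whether this code, or some other perfect code for a channel with no quantum capacity, can be implemented with a Horodecki side channel. Two channels with no quantum capacity would then combine to give a noiseless one.

We show that the answer depends on whether the output of the side channel is bounded. If it may be an infinite spin chain, the answer is yes. In finite dimensions, which is the setting of [8], the perfect code that we construct can be approached arbitrarily closely but not reached.

The paper is organised as follows. Section II fixes notation, and Section III defines channels into a chain in terms of finite-dimensional objects.

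Section IV contains the main construction (Theorem 3). We give two perfectly distinguishable states of a finite system and a chain whose partial transposes agree up to a factor close to one, in the operator order. No pair of density operators has this property.

In Section V we use these states to prove our main result (Theorem 4). The antidegradable channel takes two registers of 46 qubits and delivers a random one of them. One use of it, together with one use of a Horodecki channel into a chain, sends a qubit perfectly. With larger registers, the same holds for any number of message qubits, and for a channel that delivers one register out of any number $k$. Hence the zero-error capacity with forward Horodecki assistance, defined through the supremum of the fidelity, can be positive for a channel with no quantum capacity.

In Section VI we prove three converse results.

- For a fixed antidegradable channel, the error is at least inversely proportional to the output dimension of the Horodecki channel. It remains positive if that output is a separable Hilbert space (Theorem 6).
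- A product of finite-dimensional channels can send a qubit perfectly only if some factor $\mathcal N$ has $Q(\mathcal N\otimes\bar{\mathcal N})>0$, where the bar denotes complex conjugation (Theorem 7).
- The Werner–Holevo code of [8] cannot even be approximated using Horodecki side channels (Proposition 9).

Several ingredients come from earlier work. Hiding the label of a Bell state in a "shield" is due to Horodecki, Horodecki, Horodecki and Oppenheim [9]. Sending the shield through the antidegradable channel is the mechanism of [1, 2], and redundant shields were used by Cubitt et al. [10]. The swap with Hadamard signs is from [11], and Lemma 8 adapts an activation argument of [3]. A supremum that is approached only with unbounded dimension is familiar from embezzlement [12, 13]. The new ingredient is a recursion which moves the error of the shield along the chain while making it smaller.

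## II. Preliminaries

Systems are finite-dimensional unless we say otherwise, and logarithms are to base two. We write $\phi$ for the standard maximally entangled state, $\sigma_x,\sigma_z$ for the Pauli matrices, and $\bar b=1-b$ for a bit $b$. The transpose on all of Alice's systems is denoted by $\Gamma$, and a state $\rho$ is PPT if $\rho^\Gamma\ge0$. The Schatten norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and the operator norm $\|\cdot\|$.

The *Choi state* of a channel is its output on half of $\phi$. A channel is *Horodecki* if its Choi state is PPT. It is *antidegradable* if it can be obtained by processing the output of its complementary channel $\mathcal N^c$. In both cases the quantum capacity $Q$ is zero.

We use the codes of [8]. In a *forward-Horodecki-assisted* code of size $K$ for a channel $\mathcal N:A'\to B$, Alice encodes a $K$-dimensional system $A$ into $A'$ and the input of a Horodecki channel $\mathcal F$. Bob decodes from $B$ and the output $R$ of $\mathcal F$. The *channel fidelity* is the overlap of the final state with $\phi$, when $A$ starts maximally entangled with a reference $\tilde A$.

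Let $F^{\mathbf{FHA}}(\mathcal N,K)$ be the supremum of the channel fidelity over such codes, with $\mathcal F$ of any finite dimension. We shall see that it need not be attained. The associated zero-error capacity is

$$
Q_0^{\mathbf{FHA}}(\mathcal N)=\sup\Big\{\tfrac1n\log K:\ F^{\mathbf{FHA}}(\mathcal N^{\otimes n},K)=1\Big\}.
$$

A code which uses Horodecki channels alone produces a PPT state, so its fidelity is at most $1/K$ [14].

**Definition 1.** For $k\ge2$, the *selection channel* $\mathcal S_{k,q}$ takes registers $C_1,\dots,C_k$ of $q$ qubits each. It chooses $i$ uniformly at random, and outputs $i$ and $C_i$.

The environment can output $i+1$ (modulo $k$) and the corresponding register. So $\mathcal S_{k,q}$ is antidegradable, and $Q(\mathcal S_{k,q})=0$.

## III. Channels into a chain

**Definition 2.** A *chain* $\mathbf R=R_1R_2\cdots$ is a sequence of systems of bounded dimension, called *sites*. A *state* of $S\mathbf R$ is a sequence of density operators on the prefixes $SR_1\cdots R_N$, each a marginal of the next. A *channel into $\mathbf R$* is a sequence of channels from one finite-dimensional input to $R_1\cdots R_N$, each a marginal of the next. It is *Horodecki* if every channel in the sequence is.

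These are the usual states of, and channels into, an infinite quantum spin system [15]. Operator inequalities on a chain are understood to hold on every prefix.

A *sequential decoder* acts on longer and longer prefixes, together with Bob's other systems. After each step it either stops with an output or continues, and it must stop with probability one.

The output of a sequential decoder is a limit of outputs of decoders which act on finite prefixes. Therefore any number of uses of a Horodecki channel into a chain still gives fidelity at most $1/K$. Such a channel has zero quantum capacity.

## IV. Orthogonal states with nearly equal partial transposes

**Theorem 3.** *Let $\ell\ge7$ be an integer and $\epsilon=2^{1-\ell/6}$. Let $S$ consist of $\ell+3$ qubits, and let $\mathbf R$ be a chain with sites of dimension $5\cdot2^\ell+1$. There are states $\tau^0,\tau^1,\omega$ of $S\mathbf R$ with the following properties, where $\Gamma$ is the transpose on $S$.*

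*(i) $(1-\epsilon)\,\omega\le(\tau^b)^\Gamma\le(1+\epsilon)\,\omega$ for $b=0,1$.*

*(ii) A sequential measurement of $\tau^b$ returns $b$ with certainty. For each $n\ge1$, it stops after reading $n+1$ sites with probability $2^{-n}$.*

*(iii) Both states $\tau^b$ are maximally mixed on $S$, and they have the same marginal on $\mathbf R$.*

This is a strong form of data hiding [16]. By (i), no outcome of a PPT measurement, however rare, raises the probability of a uniform bit $b$ above $(1+\epsilon)/2$. For density operators, (i) and (ii) are incompatible, since they would give

$$
0=\operatorname{Tr}\tau^0\tau^1=\operatorname{Tr}(\tau^0)^\Gamma(\tau^1)^\Gamma\ge(1-\epsilon)^2\operatorname{Tr}\omega^2>0 .
$$

We will build $\tau^b$ from a sequence of orthogonal pieces, each of which stores $b$ in the sign of an off-diagonal term. Partial transposition moves that term onto a neighbouring piece, where it is small compared with the diagonal. The main point is that the weights of the pieces can be chosen to be summable.

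*Proof.* Put $\mu=2^\ell$ and $G=\mathbb F_2^{\ell+2}$. For a bit $s$ and $r\in\mathbb F_2^\ell$, write

$$
g(s,r)=(1,s,r)\in G,\qquad G_s=\{g(s,r):r\in\mathbb F_2^\ell\}.
$$

The system $S$ has basis $|i,s\rangle$, with $i\in G$ and $s\in\{0,1\}$. The basis of a site consists of a *blank* $|\#\rangle$, the $4\mu$ *heads* $|j\rangle$ with $j\in G$, and the $\mu$ *digits* $|r\rangle$ with $r\in\mathbb F_2^\ell$. Let $\pi$ be the uniform mixture of the digits.

Among the basis vectors $|i,s;j\rangle$ of $SR_1$ in which $j$ is a head, we single out three disjoint types.

| Type | Condition | Number | Uniform mixture |
|---|---|---|---|
| heavy | $i=j$ | $8\mu$ | $\theta$ |
| light | $i+j\in G_s$ | $8\mu^2$ | $\lambda$ |
| spare | $i+j\in G_{\bar s}$ | $8\mu^2$ | $\nu$ |

Let $\lambda'$ and $\nu'$ be the states of $SR_1R_2$ in which $R_1$ is blank and $SR_2$ is in the state $\lambda$ or $\nu$ respectively.

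*The first piece.* On $SR_1$ define

$$
X=\frac1{8\mu^2}\sum_{s}\ \sum_{i,j:\ i+j\in G_s}(-1)^{i\cdot j}\,|i,s;j\rangle\langle j,s;i| .
$$

Exchanging $i$ and $j$ is an involution of the light vectors with no fixed points. So $8\mu^2X$ is a traceless Hermitian unitary on their span, and $\lambda+X$ and $\lambda-X$ are states with orthogonal supports.

The partial transpose

$$
X^\Gamma=\frac1{8\mu^2}\sum_{s}\ \sum_{i,j:\ i+j\in G_s}(-1)^{i\cdot j}\,|j,s;j\rangle\langle i,s;i|
$$

is supported on the heavy vectors. Fix $s$, and divide the matrix of signs into blocks according to the first two bits of $i$ and of $j$. Each block row and each block column contains exactly one nonzero block, which is a $\mu\times\mu$ Hadamard matrix. So this matrix has norm $\sqrt\mu$, and

$$
\pm X^\Gamma\le\mu^{-1/2}\,\theta. \tag{1}
$$

*The second piece.* On $SR_1R_2$ define

$$
Y=\frac1{8\mu^2}\sum_{j,s,r}|j,s;\,j,r\rangle\langle j,\bar s;\,\#,\,j+g(s,r)|+\text{h.c.}
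$$

The kets run once over the basis vectors in the support of $\theta\otimes\pi$. The bras run once over those in the support of $\nu'$. Hence the two operators $\theta\otimes\pi+\nu'\pm Y$ are positive, have trace $2$, and have orthogonal supports.

In the partial transpose

$$
Y^\Gamma=\frac1{8\mu^2}\sum_{j,s,r}|j,\bar s;\,j,r\rangle\langle j,s;\,\#,\,j+g(s,r)|+\text{h.c.},
$$

the kets again run once over the support of $\theta\otimes\pi$, but the bras now run once over that of $\lambda'$. For any vectors $u,v$ and any $t>0$,

$$
\pm(|u\rangle\langle v|+|v\rangle\langle u|)\le t|u\rangle\langle u|+t^{-1}|v\rangle\langle v| .
$$

Taking $t=\epsilon/2$ gives

$$
\pm Y^\Gamma\le\frac\epsilon2\,\theta\otimes\pi+\frac2\epsilon\,\lambda'. \tag{2}
$$

*The states.* Given an operator $O$ on $SR_1$ or $SR_1R_2$, define $O_n$ on $S\mathbf R$ as follows. The first $n-1$ sites are blank, $O$ acts on $S$ and the next one or two sites, and every later site is in the state $\pi$. The map $O\mapsto O_n$ preserves positivity and trace, and commutes with $\Gamma$. Note that $(\theta\otimes\pi)_n=\theta_n$, $\lambda'_n=\lambda_{n+1}$ and $\nu'_n=\nu_{n+1}$.

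Let $\alpha=4/\epsilon^2=\mu^{1/3}$, and set

$$
\xi_n^b=\frac{\alpha\big(\lambda_n+(-1)^bX_n\big)+\big(\theta_n+\nu_{n+1}+(-1)^bY_n\big)}{\alpha+2},
$$

$$
\tau^b=\sum_{n\ge1}2^{-n}\xi^b_n,\qquad
\omega=\sum_{n\ge1}2^{-n}\,\frac{\alpha\lambda_n+\theta_n+\nu_{n+1}}{\alpha+2}.
$$

Each $\xi_n^b$ is a state, and the sums converge on every prefix.

*Proof of (i).* The state $\omega$ is diagonal, so $\omega^\Gamma=\omega$. Our parameters satisfy $\alpha\mu^{-1/2}=\epsilon/2$ and $2/\epsilon=\epsilon\alpha/2$. By (1) and (2),

$$
\begin{aligned}
\pm(\alpha+2)\big((\tau^b)^\Gamma-\omega\big)
&\le\sum_{n\ge1}2^{-n}\Big(\epsilon\,\theta_n+\frac2\epsilon\,\lambda_{n+1}\Big)\\
&=\epsilon\sum_{n\ge1}2^{-n}\theta_n+\epsilon\sum_{n\ge2}2^{-n}\alpha\lambda_n\\
&\le\epsilon(\alpha+2)\,\omega .
\end{aligned}
$$

*Proof of (ii).* Let $P_n^b$ be the projector onto the support of $\xi_n^b$ on $SR_1\cdots R_{n+1}$, extended by the identity on later sites. Every basis vector which occurs in its range has a head as its first non-blank site. Together with $S$, this head is either light or heavy at position $n$, or spare at position $n+1$.

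The position and the type determine $n$, so projectors with different $n$ are orthogonal. For fixed $n$, the two pieces involve different types, and within each piece the two values of $b$ have orthogonal supports. Thus all the $P_n^b$ are mutually orthogonal.

At step $n$, measure $\{P^0_n,\ P_n^1,\ \mathbb 1-P_n^0-P_n^1\}$, and stop on either of the first two outcomes. On $\xi_n^b$, the first $n-1$ steps continue with certainty and leave the state unchanged, and step $n$ returns $b$.

*Proof of (iii).* The states $\theta,\lambda,\nu$ are maximally mixed on $S$. In every term of $X$ and of $Y$, the ket and the bra differ both on $S$ and on the sites. So both partial traces of $X$ and of $Y$ vanish. ∎

Bob cannot simply locate the head and discard the rest of the chain before $S$ arrives. That would destroy the terms $Y_n$, which superpose two positions of the head.

## V. Perfect superactivation

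**Theorem 4.** *Let $k\ge2$, $m\ge1$ and $q=m\,(34+12\lceil\log k\rceil)$. There is a Horodecki channel $\mathcal F$, from a finite-dimensional system into a chain, such that one use of $\mathcal F$ and one use of $\mathcal S_{k,q}$ transmit $m$ qubits with channel fidelity one.*

*The decoder is sequential, and the probability that it needs more than $N$ sites is at most $m\,2^{2-N}$. The output of $\mathcal F$ alone is independent of the message, so the code is non-signalling.*

*Proof.* It suffices to treat $m=1$. For general $m$ we run $m$ copies of the scheme, combine the $i$th registers of all copies into one register, and use a union bound.

Apply Theorem 3 with $\ell=14+6\lceil\log k\rceil$. Then $q=2(\ell+3)$ and $\epsilon\le2^{-4/3}/k<2/(5k)$. The function $x\mapsto\ln\frac{1+x}{1-x}$ is increasing and convex on $[0,1)$, and vanishes at $0$. Therefore

$$
\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^k\le\Big(\frac{1+1/5}{1-1/5}\Big)^2=\frac94. \tag{3}
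$$

*The channel.* By (iii), $\tau^b$ is the Choi state of a channel $\mathcal T^b$ from a copy of $S$ into a chain. Let $\mathcal P^{ab}$ be conjugation of a qubit by $\sigma_x^a\sigma_z^b$, and define

$$
\mathcal F=\frac14\sum_{a,b\in\{0,1\}}\mathcal P^{ab}\otimes(\mathcal T^a)^{\otimes k}\otimes(\mathcal T^b)^{\otimes k}.
$$

We regard its output as a single chain by grouping the $n$th sites of the $2k$ chains, and including the qubit in the first site.

*It is Horodecki.* The Choi state of $\mathcal P^{ab}$ is a Bell state $\phi^{ab}$, and $(\phi^{ab})^\Gamma=\frac12\mathbb 1-\phi^{\bar a\bar b}$. Write $T^b=((\tau^b)^\Gamma)^{\otimes k}$. The partial transpose of the Choi state of $\mathcal F$ is then

$$
\frac18\sum_{a,b}\phi^{\bar a\bar b}\otimes\big(T^{\bar a}\otimes T^b+T^a\otimes T^{\bar b}+T^{\bar a}\otimes T^{\bar b}-T^a\otimes T^b\big). \tag{4}
$$

By (i) and (3), $T^{\bar b}\ge\frac49T^b\ge0$ for both values of $b$. So each bracket in (4) is at least

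$$
\Big(\frac49+\frac49+\frac{16}{81}-1\Big)T^a\otimes T^b=\frac7{81}\,T^a\otimes T^b\ge0 .
$$

*The code.* Alice puts the message into the qubit input of $\mathcal F$. Into each of the other $2k$ inputs she puts half of a maximally entangled state. We call the halves that she retains *shields*. The register $C_i$ consists of the $i$th shield for $a$ and the $i$th shield for $b$. She sends $C_1,\dots,C_k$ through $\mathcal S_{k,q}$.

Whichever register arrives, Bob holds one complete copy of $\tau^a$ and one of $\tau^b$. He finds $a$ and $b$ with the measurement in (ii), and undoes $\mathcal P^{ab}$. This restores the message exactly, including its entanglement with any reference. Each of the two measurements needs more than $N$ sites with probability $2^{1-N}$.

Finally, by (iii), the state of the chains without the shields does not depend on $a$ or $b$. Averaging $\mathcal P^{ab}$ then depolarises the message completely, which proves the last claim. ∎

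**Corollary 5.** *With $k,m,q$ as in Theorem 4,*

$$
F^{\mathbf{FHA}}(\mathcal S_{k,q},2^m)=1,\qquad Q_0^{\mathbf{FHA}}(\mathcal S_{k,q})\ge m,\qquad Q(\mathcal S_{k,q})=0 .
$$

*One use of $\mathcal S_{2,46}$, with a Horodecki channel of output dimension at most $D$, can send a qubit with fidelity $1-O(D^{-1/90})$.*

*Proof.* Keep only the first $N$ sites of the output of $\mathcal F$. This gives a finite-dimensional Horodecki channel. Bob either recovers the message exactly, or runs out of sites and knows that he has failed. The failure probability is at most $m2^{2-N}$. For $k=2$ and $m=1$, the output dimension is $2(5\cdot2^{20}+1)^{4N}\le2^{1+90N}$. ∎

Smaller registers suffice if the selection channel may be used several times. In fact $Q_0^{\mathbf{FHA}}(\mathcal S_{k,10})>0$ for every $k$. To see this, take $\ell=7$. Since $\epsilon<1$, we have $\pm(T^0-T^1)\le\beta(T^0+T^1)$ for some $\beta<1$.

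Split each of the bits $a,b$ into $n$ random shares with the correct parity. Hide each share $k$ times, and send its shields through a separate use of $\mathcal S_{k,10}$. This replaces $T^b$ by

$$
2^{-n}\big[(T^0+T^1)^{\otimes n}+(-1)^b(T^0-T^1)^{\otimes n}\big],
$$

and hence $\beta$ by $\beta^n$. Once $\beta^n\le5/13$ we again have $T^{\bar b}\ge\frac49T^b$, and the rest of the argument is unchanged.

## VI. Limits on perfect superactivation

### A. The output dimension of the Horodecki channel

We first show that the polynomial decay in Corollary 5 is best possible, up to the exponent.

**Theorem 6.** *Let $\mathcal N:A'\to B$ be antidegradable and $d=\dim B$. Suppose that a forward-Horodecki-assisted code of size $2$ for $\mathcal N$ has fidelity $1-\delta$. Then*

$$
\delta\ge\frac1{32\,d^4\,\dim A'\,\dim R}.
$$

*If the side channel instead outputs density operators on a separable infinite-dimensional Hilbert space $R$, then $\delta>0$.*

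*Proof.* By antidegradability there is an isometry $A'\to B_1B_2E$ whose marginals on $B_1$ and on $B_2$ both equal $\mathcal N$. Let $\rho$ be the state of $\tilde AB_1B_2ER$ after the encoder, the side channel and this isometry. Its partial transpose $\tilde\rho$ on $R$ is a state. Put $p=\operatorname{Tr}\rho^2=\operatorname{Tr}\tilde\rho^2$.

Let $\mathcal D$ be the decoder. Define the Hermitian contractions

$$
W_x=\sigma_x\otimes\mathcal D^\dagger(\sigma_x)\ \text{ on }\tilde AB_1R,\qquad
W_z=\sigma_z\otimes\mathcal D^\dagger(\sigma_z)\ \text{ on }\tilde AB_2R .
$$

Each has expectation at least $1-2\delta$ in $\rho$. Since $(\mathbb 1-W_x)^2\le2(\mathbb 1-W_x)$, we have $\|(\mathbb 1-W_x)\rho^{1/2}\|_2\le2\sqrt\delta$.

Let $M$ be Hermitian on $B_2$, and let $J=\sigma_z\otimes M$ on $\tilde AB_2$. Then $J$ anticommutes with $W_x$, so $2J=(\mathbb 1-W_x)J+J(\mathbb 1-W_x)$. It follows that

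$$
\|\rho^{1/2}J\rho^{1/2}\|_2\le2\sqrt\delta\,\|M\|. \tag{5}
$$

Because $J$ acts trivially on $R$, every bounded operator $L$ on $R$ satisfies

$$
\operatorname{Tr}\rho J\rho J=\operatorname{Tr}\tilde\rho J\tilde\rho J,\qquad
\operatorname{Tr}JL\rho^2=\operatorname{Tr}L^{T}\tilde\rho J\tilde\rho .
$$

To check these, write $\rho=\sum_ia_i\otimes b_i$ with $b_i$ on $R$. Both sides of the first identity equal $\sum_{ij}\operatorname{Tr}(a_iJa_jJ)\operatorname{Tr}(b_ib_j)$. Both sides of the second equal $\sum_{ij}\operatorname{Tr}(Ja_ia_j)\operatorname{Tr}(Lb_ib_j)$.

The first identity shows that (5) also holds for $\tilde\rho$. The second, with the Cauchy–Schwarz inequality, then gives

$$
|\operatorname{Tr}JL\rho^2|\le\|\tilde\rho^{1/2}L^T\tilde\rho^{1/2}\|_2\,\|\tilde\rho^{1/2}J\tilde\rho^{1/2}\|_2\le2\|L\|\,\|M\|\sqrt{p\delta}. \tag{6}
$$

Expand $\mathcal D^\dagger(\sigma_z)=\sum_{t=1}^{d^2}M_t\otimes L_t$ in the orthonormal Hermitian basis formed from the matrix units of $B_2$ and their symmetric and antisymmetric combinations. For this basis $\|M_t\|\,\|L_t\|\le\|M_t\|\,\|M_t\|_1=1$. So (6) gives $\operatorname{Tr}W_z\rho^2\le2d^2\sqrt{p\delta}$.

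On the other hand, $\rho^2\le\sqrt p\,\rho$ gives $\operatorname{Tr}(\mathbb 1-W_z)\rho^2\le2\delta\sqrt p$. Adding the two bounds yields $p\le4d^2\sqrt{p\delta}$, that is,

$$
\delta\ge\frac{p}{16d^4}.
$$

The rank of $\rho$ is at most $2\dim A'\dim R$, which proves the first claim. For separable $R$ the same proof applies with trace-class $b_i$, and $p>0$. ∎

A chain escapes this bound because the purity of its prefixes can tend to zero.

### B. General zero-capacity channels

One might hope for a finite-dimensional example using channels whose capacities vanish for some other reason. The next theorem assumes nothing about that reason. Let $\bar{\mathcal N}$ be the channel whose Choi state is the complex conjugate of that of $\mathcal N$.

**Theorem 7.** *Let $\mathcal N_1,\dots,\mathcal N_t$ be finite-dimensional channels, not necessarily distinct, with $Q(\mathcal N_i\otimes\bar{\mathcal N}_i)=0$ for every $i$. Then $\mathcal N_1\otimes\cdots\otimes\mathcal N_t$ cannot transmit a qubit with fidelity one.*

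Since $Q(\mathcal N\otimes\mathcal N)=2Q(\mathcal N)$, the hypothesis holds for every zero-capacity channel whose Choi state is real in some product basis. It also holds for Horodecki channels, antidegradable channels, and the channels certified in [3] and [4], because each of these criteria is stable under conjugation and tensor products.

Choose Kraus operators $V_e$ for $\mathcal N$ with $\operatorname{Tr}V_e^\dagger V_f=w_e\delta_{ef}$ and $w_e>0$. Define the reweighted map

$$
\mathcal N^\sharp(Z)=\sum_ew_e\,V_eZV_e^\dagger .
$$

The kernel of $\mathcal N^c$ consists of the operators $Z$ with $\operatorname{Tr}V_eZV_f^\dagger=0$ for all $e,f$. It is closed under adjoints, and its elements are traceless.

**Lemma 8.** *If neither $\mathcal N$ nor $\mathcal N^\sharp$ vanishes on $\ker\mathcal N^c$, then $Q(\mathcal N\otimes\bar{\mathcal N})>0$.*

*Proof.* The first hypothesis will give a private code, and the second a way to deliver its purification with fixed probability. The single-excitation encoding and the final entropy estimate follow [3].

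*A private code.* Choose a Hermitian $Z\in\ker\mathcal N^c$ with $\mathcal N(Z)\ne0$. Add small positive and negative multiples of $Z$ to the maximally mixed state. This gives two inputs with different outputs and the same environment state.

By the classical coding theorem [17] and Fano's inequality, there are codes for $\mathcal N^{\otimes n}$ built from these two inputs, with a uniform message $U$ taking $M_n\to\infty$ values, such that

$$
H(U|B^n)=o(\log M_n). \tag{7}
$$

All codewords give the same state of the environment $E^n$.

*Delivering a large system.* Let $\mathcal M=\mathcal N\otimes\bar{\mathcal N}$. Identify its input and output vectors with matrices, so that its Kraus operators act as $Z\mapsto V_eZV_f^\dagger$. Now choose $Z\in\ker\mathcal N^c$ with $\mathcal N^\sharp(Z)\ne0$.

Let $u$, $v$ and $y$ be the unit vectors proportional to $Z$, to the input identity and to the output identity respectively. Then $u\perp v$, and every Kraus operator maps $u$ into $y^\perp$. The vector $\mathcal M(|u\rangle\langle v|)\,y$ is a nonzero multiple of

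$$
\sum_{e,f}V_eZV_f^\dagger\ \overline{\operatorname{Tr}V_eV_f^\dagger}=\mathcal N^\sharp(Z)\neq0 .
$$

Let $y'$ be its normalisation, which is orthogonal to $y$.

Encode $|0\rangle,|1\rangle$ as $u,v$. Decode with the Kraus operator $|0\rangle\langle y'|+|1\rangle\langle y|$, together with the operators $|0\rangle\langle y''|$ for $y''$ in an orthonormal basis of $\{y,y'\}^\perp$. The result is a qubit channel $\mathcal C$ with

$$
\mathcal C(|0\rangle\langle0|)=|0\rangle\langle0|,\qquad\mathcal C(|0\rangle\langle1|)=c\,|0\rangle\langle1|,\qquad c\ne0 .
$$

Put $\eta=|c|^2$ and $\kappa=\langle1|\mathcal C(|1\rangle\langle1|)|1\rangle$. Complete positivity gives $\kappa\ge\eta$.

Encode a system of any dimension $D$ into $D$ uses of $\mathcal C$, by mapping $|i\rangle$ to the string whose only $1$ is in position $i$. Let Bob measure the number of ones. The overall action is

$$
|i\rangle\langle j|\mapsto\eta|i\rangle\langle j|\quad(i\neq j),\qquad
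|i\rangle\langle i|\mapsto\kappa|i\rangle\langle i|+(1-\kappa)|0\cdots0\rangle\langle0\cdots0| .
$$

This has the form $\eta\,\mathrm{id}+(1-\eta)\mathcal G$ for a channel $\mathcal G$, and $\eta$ does not depend on $D$.

*Coherent information.* Purify the codewords as $|\psi_x\rangle$, using a system $S$, and prepare $M_n^{-1/2}\sum_x|x\rangle_U|\psi_x\rangle$. Send the codeword through $\mathcal N^{\otimes n}$, and send $S$ through the channel just constructed. The state of $UB^nS$ becomes $\zeta=\eta\zeta_0+(1-\eta)\zeta_1$, where $\zeta_0$ is the state in which $S$ arrives intact.

Let $\Delta$ dephase $U$, and put $f(\zeta)=H(\Delta\zeta)-H(\zeta)$, which is nonnegative on all states. The entropy of a mixture of two states exceeds their average entropy by between zero and one bit. Hence $f(\zeta)\ge\eta f(\zeta_0)-1$.

The state $\zeta_0$ is purified by $E^n$, whose state is the same for all $x$. So $f(\zeta_0)=\log M_n$. The coherent information of $\zeta$ is therefore

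$$
f(\zeta)-H(U|B^nS)_{\Delta\zeta}\ \ge\ \eta\log M_n-1-H(U|B^n),
$$

which is positive for large $n$ by (7). All the channels used can be simulated by finitely many uses of $\mathcal M$. Since coherent information is an achievable rate [18], $Q(\mathcal M)>0$. ∎

*Proof of Theorem 7.* By Lemma 8, for each $i$ there is a map $\mathcal L_i\in\{\mathcal N_i,\mathcal N_i^\sharp\}$ which vanishes on $\ker\mathcal N_i^c$. It therefore factors linearly through $\mathcal N_i^c$. So $\mathcal L=\bigotimes_i\mathcal L_i$ factors through the complement of $\mathcal N=\bigotimes_i\mathcal N_i$.

Suppose that $\mathcal N$ sends a qubit perfectly. The Knill–Laflamme conditions [19] give unit vectors $\psi_0,\psi_1$ with

$$
\langle\psi_x|V_e^\dagger V_f|\psi_y\rangle=c_{ef}\,\delta_{xy}
$$

for the product Kraus operators $V_e$ of $\mathcal N$. These two inputs give the same environment state, so they have the same image under $\mathcal L$.

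But the Kraus operators of $\mathcal L$ are nonzero multiples of the $V_e$. So the two images are nonzero and have orthogonal supports, which is a contradiction. ∎

### C. The Werner–Holevo channel

Finally, we return to the example which prompted the question in [8]. The three-dimensional Werner–Holevo channel $Z\mapsto\frac12(\mathbb 1\operatorname{Tr}Z-Z^T)$ is injective and is its own complement.

**Proposition 9.** *If $\mathcal N^c$ is injective, then $F^{\mathbf{FHA}}(\mathcal N^{\otimes n},2)<1$ for every $n$.*

*Proof.* Injectivity passes to tensor powers, so we may take $n=1$. Suppose that a sequence of codes has fidelity tending to one. Let $E$ be the environment of $\mathcal N$, and let $E'$ be the joint environment of the encoder and the side channel. By the decoupling criterion for approximate error correction [20],

$$
\|\rho_{\tilde AEE'}-\rho_{\tilde A}\otimes\rho_{EE'}\|_1\to0 .
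$$

Apply to $E$ a fixed linear left inverse of $\mathcal N^c$. It has finite diamond norm, so the state before $\mathcal N$ acts satisfies

$$
\|\rho_{\tilde AA'E'}-\rho_{\tilde A}\otimes\rho_{A'E'}\|_1\to0 .
$$

This state is purified by $R$. By Uhlmann's theorem, Bob can decode from $R$ alone with fidelity tending to one. This contradicts the bound $1/2$ for Horodecki channels. ∎

So the perfect Werner–Holevo code of [8] is not a limit of forward-Horodecki-assisted codes, and a chain output does not help to implement it.

## VII. Conclusion

We have shown that two channels with no quantum capacity can transmit quantum information perfectly, with one use of each, when one of them outputs a spin chain. Both inputs are finite-dimensional, and the receiver reads a finite expected number of sites.

In finite dimensions, the same construction shows that a single use of a fixed antidegradable channel is enough to make the error arbitrarily small. For $\mathcal S_{2,46}$, a Horodecki channel with $\Theta(\log(1/\delta))$ output qubits is necessary and sufficient as the error $\delta$ tends to zero. In particular, the set of forward-Horodecki-assisted codes is not closed.

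One case of the strictly finite-dimensional question remains open. By Theorem 7, any example must contain a channel with $Q(\mathcal N)=0<Q(\mathcal N\otimes\bar{\mathcal N})$, and we do not know whether such a channel exists. It would also be interesting to characterise the channels with $Q_0^{\mathbf{FHA}}>0$, and to find this capacity for the selection channels, since we have not tried to optimise the rate.
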